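# Sharp Information Rates for Proximal Causal Estimation with Comparable Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately negative controls determine a causal effect when the hidden confounder $U$ is restricted only through information and overlap. Meng et al. (2026) bound the residuals of the two bridge equations by $I(U;Z|W,X,A)$ and $I(U;W|Z,X,A)$. We show that these quantities govern the causal error itself when treatment and outcome are *comparable* to their controls. This means that the treatment is a random one of $m$ binary exposures, and the potential outcome is a random one of $m$ bounded outcomes.

Suppose that these variables are independent given the confounders, that latent overlap holds, and that the two informations average at most $B_Z,B_W\le m$. Given the observed distribution, the minimax mean absolute error for the counterfactual mean is then of exact order $\sqrt{B_ZB_W}\,m^{-3/2}$. No completeness, bridge, smoothness or dimension assumption is made. The order is $\sqrt{B_W}/m$ if only the outcome is comparable, $\sqrt{B_Z}/m$ if only the treatment is, and constant if neither is. For controls that are dependent within each group, a nuclear-norm estimator has error $O(m^{-1/2})$ if either comparability holds. If both hold, it attains the $m^{-3/2}$ rate with modified informations.

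## 1 INTRODUCTION

### 1.1 Proxy Information & Causal Error

Proximal methods use a treatment control $Z$ and an outcome control $W$ to remove confounding by an unobserved $U$ (Miao et al., 2018; Cui et al., 2024). They require completeness and the existence of bridge functions. Both conditions are hard to judge from subject knowledge.

Meng et al. (2025, 2026) propose to measure proxies by mutual information instead. They show that posterior-mean bridges nearly solve the bridge equations when $I(U;Z|W,x,a)$ and $I(U;W|Z,x,a)$ are small. This leaves open what the two informations imply about the causal effect. On their own they imply nothing, since both vanish when the controls are unrelated to $U$. Some assumption must tie the controls to the treatment and outcome.

We take that assumption from the practice of negative controls. A health database records many drugs and many diagnoses, and controls are chosen to be confounded in the same way as the pair under study. We model that pair as a random member of the collection. Information then replaces completeness and bridge existence, and the best attainable error can be determined up to constants.

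### 1.2 Contributions

Our results concern binary exposures and bounded outcomes under latent overlap. Except in Section 4, the observed distribution is treated as known.

- For conditionally independent exposures and outcomes, we bound the causal error by the two informations of Meng et al. (2026), under one or both forms of comparability (Theorems 4–6).
- For controls with arbitrary dependence within each group, we give an estimator that is doubly robust with respect to comparability (Theorem 7).
- We prove matching lower bounds for all methods, with no logarithmic gaps (Theorem 8 and Corollary 9).
- We give an example in which adjusting for the controls, or using the posterior-mean bridges, misses the optimal rate by a factor of order $\sqrt m$ (Proposition 10).

The estimators have no tuning parameters and need no knowledge of the informations.

### 1.3 Related Work

Kallus et al. (2021) replace completeness by the existence of both bridges. Ghassami et al. (2023) obtain bounds without completeness, assuming nonnegative bridges. Jung (2026) bounds the bias under a quantitative form of completeness. Chernozhukov et al. (2021) bound the bias of covariate adjustment by a product of two latent norms. The same norms appear in Lemma 1, and our estimators gain a factor $m^{-1/2}$ over their product.

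Comparability formalizes an idea of Lipsitch et al. (2010). Related assumptions are used by Altonji et al. (2005) and in the empirical calibration of Schuemie et al. (2014). For panel data, Athey and Imbens (2025) prove consistency in smooth factor models. Arkhangelsky and Hirshberg (2023) assume that observed features approximate the latent mean, and Chen (2023) bounds regret averaged over treatment timing. Athey et al. (2021) apply nuclear-norm completion to a unit-by-time matrix. To our knowledge, no earlier work gives a minimax causal error in terms of proxy information.

Several of our tools are known. Conditioning on a random number of variables is the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012). Reading posterior moments from probability ratios goes back to Robbins (1956). Lemma 2 is a stability argument in the spirit of Bousquet and Elisseeff (2002). The first bound of Lemma 3 is a deterministic counterpart of trace-norm generalization bounds (Srebro and Shraibman, 2005). The lower bound follows Assouad's method (Tsybakov, 2009).

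## 2 COMPARABLE CONTROLS

### 2.1 Assumptions

A *panel* is a joint law of $(U,X,\mathbf Z,\mathbf W)$, with exposures $\mathbf Z\in\{0,1\}^m$, outcomes $\mathbf W\in[0,1]^m$ and $m\ge3$. The hidden $U$ and the observed $X$ take values in arbitrary standard Borel spaces. Throughout we assume:

- **(A1)** $\mathbf Z\perp\!\!\!\perp\mathbf W\mid U,X$ *(proximal independence)*;
- **(A2)** $\delta\le p(Z_k=1|U,X,\mathbf Z_{-k})\le1-\delta$ for all $k$, where $\delta>0$ *(latent overlap)*.

Where stated, we also assume:

- **(CW)** $W_1,\dots,W_m$ are independent given $(U,X)$;
- **(CZ)** $Z_1,\dots,Z_m$ are independent given $(U,X)$.

Fix $a\in\{0,1\}$. In *study* $(i,j)$,
$$A=Z_i,\qquad Y(a)=W_j,\qquad Z=\mathbf Z_{-i},\qquad W=\mathbf W_{-j}.$$
The analyst observes the law of $(X,Z,W,A,Y)$, where $Y=Y(A)$ and $Y(1-a)$ is unrestricted. The target is $\mu=\mathbb E[Y(a)]$. Taking $a=0$ gives the effect on the treated, $(\mathbb E[Y]-\mu)/p(A=1)$. The average treatment effect requires the assumptions for both values of $a$.

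The treatment is *comparable* if $i$ is uniform on $[m]$ given the panel, and the outcome is comparable if $j$ is. When both are comparable, we take $(i,j)$ to be uniform. We write $\mathbb E_i,\mathbb E_j,\mathbb E_{ij}$ for these averages.

The variables themselves may have very different distributions. For example, the outcome is comparable if the mechanisms generating $Y(a)$ and its controls from $(U,X)$ are drawn independently from one unknown population of mechanisms.

Each study has informations
$$\mathcal I_Z=I(U;Z|W,X,A),\qquad \mathcal I_W=I(U;W|Z,X,A).$$
These are the quantities of Meng et al. (2026), averaged over $(X,A)$. Below, $C$ denotes a constant that depends only on $\delta$.

### 2.2 The Contrast Matrix

Choose *buckets* $S,T\subseteq[m]$ with $i\in S$ and $j\notin T$, and put $D=(X,W_T)$. For $z\in\{0,1\}^S$, let $z^k$ be $z$ with coordinate $k$ flipped. For $k\in S$ and $l\notin T$, define
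$$F_l(z,d)=\mathbb E[W_l|Z_S=z,D=d],\qquad R_{kl}(z,d)=F_l(z^k,d)-F_l(z,d).$$
When $z_i=a$, the observed law determines $F_j(z,d)$ and **every entry of $R(z,d)$ except $R_{ij}$**. That entry is the remaining confounding bias:
$$\mu=\mathbb E\big[\mathbb I(A=a)Y+\mathbb I(A\ne a)\,(F_j+R_{ij})(Z_S^{\,i},D)\big].\tag{1}$$
Each of our estimators substitutes a prediction $\hat R_{ij}$ in (1). Covariate adjustment is the choice $\hat R_{ij}=0$. Inside expectations, omitted arguments are $(Z_S,D)$.

**Lemma 1** *(i) Substituting $\hat R_{ij}$ in (1) gives*
$$|\hat\mu-\mu|\le\delta^{-1}\,\mathbb E\big[\mathbb I(A=a)|\hat R_{ij}-R_{ij}|\big].$$
*(ii) At each $(z,d)$ there are Hilbert-space vectors $\phi_k,\psi_l$ with $R_{kl}=\langle\phi_k,\psi_l\rangle$, and*
$$\mathbb E\|\phi_k\|^2\le\delta^{-3}I(U;Z_k|Z_{S\setminus k},D),\qquad \mathbb E\|\psi_l\|^2\le\min\{1,I(U;W_l|Z_S,D)\}.$$
*(iii) For distinct indices, under (CW) and (CZ) respectively,*
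$$\langle\psi_l,\psi_{l'}\rangle=\mathrm{Cov}(W_l,W_{l'}|z,d),\qquad \langle\phi_k,\phi_{k'}\rangle=\frac{p(z^{kk'}|d)\,p(z|d)}{p(z^k|d)\,p(z^{k'}|d)}-1,$$
*where $z^{kk'}$ has both coordinates flipped. Both quantities are observed when $z_i=a$.*

The proof is in Appendix A.

### 2.3 Predicting the Missing Entry

We use two convex rules. Ties are broken by smallest absolute value.

**Lemma 2** *Let $x_k=\langle g,v_k\rangle$ for Hilbert-space vectors $g,v_1,\dots,v_n$. Let $H$ be the Gram matrix of the $v_k$ with its diagonal set to zero, and let $H_+$ be its positive spectral part. Put $Q=H_+/\mathrm{tr}\,H_+$, with $Q=0$ if $H_+=0$, and*
$$\Phi(x)=\max_{y\in\mathbb R^n}\big\{2y^\top x-y^\top Qy-\|y\|_\infty^2\big\}.$$
*Let $\hat x_k$ minimize $\Phi$ over coordinate $k$, with the others held fixed. Then*
$$\sum_k|\hat x_k-x_k|\le4\|g\|\Big(\sum_k\|v_k\|^2\Big)^{1/2}.$$

**Lemma 3** *Let $R$ be a real $p\times r$ matrix. Let $\hat R_{kl}$ minimize the nuclear norm $\|\cdot\|_*$ over entry $(k,l)$, with the others held fixed. Then*
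$$\sum_{k,l}|\hat R_{kl}-R_{kl}|\le4(\sqrt p+\sqrt r)\|R\|_*.$$
*Moreover, for every row $k$, and likewise for every column,*
$$\sum_l|\hat R_{kl}-R_{kl}|\le4\sqrt r\,\|R_{k\cdot}\|+4\|R\|_F.$$

Neither lemma needs low rank or incoherence. Both are proven in Appendix B.

**Remark** (Relation to bridges). Suppose that $R_{i\cdot}=\sum_{k\ne i}q_kR_{k\cdot}$ and $R_{\cdot j}=\sum_{l\ne j}h_lR_{\cdot l}$. These are local linear analogues of the two bridge equations. If $\|q\|\|h\|<1$, the rule of Lemma 3 returns $R_{ij}$ exactly (Appendix B).

## 3 INFORMATION AND CAUSAL ERROR

Let $m_0=\lfloor m/3\rfloor$. A *random outcome bucket* $T$ has size uniform on $\{m_0,\dots,2m_0-1\}$ and, given its size, is uniform among sets omitting $j$. A *random exposure bucket* $S$ has size uniform on $\{m_0+1,\dots,2m_0\}$ and, given its size, is uniform among sets containing $i$.

The errors below are also averaged over these independent draws. Theorems 4–7 are proven in Appendix C.

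### 3.1 Comparable Outcome

The estimator $\hat\mu_O$ takes $S=[m]$ and a random $T$. It applies Lemma 2 to row $i$ of $R$, using the covariances in Lemma 1(iii).

**Theorem 4** *Assume (CW). For every treatment $i$,*
$$\mathbb E_j|\hat\mu_O-\mu|\le\frac Cm\sqrt{I(U;A|Z,X)\;\mathbb E_j\mathcal I_W}.$$

The first factor under the root is at most $\log2$. The treatment may therefore depend on $U$ in any way that respects overlap.

### 3.2 Comparable Treatment

The estimator $\hat\mu_T$ takes $S=[m]$ and $T=[m]\setminus\{j\}$. It applies Lemma 2 to the single column of $R$, using the odds ratios in Lemma 1(iii).

**Theorem 5** *Assume (CZ). For every outcome $j$,*
$$\mathbb E_i|\hat\mu_T-\mu|\le\frac Cm\sqrt{\min\{1,I(U;Y(a)|Z,W,X,A)\}\;\mathbb E_i\mathcal I_Z}.$$

When the outcome is also comparable, the two informations multiply.

**Theorem 6** *Assume (CW) and (CZ). Then*
$$\mathbb E_{ij}|\hat\mu_T-\mu|\le C\,\frac{\sqrt{\mathbb E_{ij}\mathcal I_Z\;\mathbb E_{ij}\mathcal I_W}}{m^{3/2}}.$$

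### 3.3 Dependent Controls & Double Robustness

We now drop (CW) and (CZ), so that $Z$ may affect $A$ and $W$ may affect $Y$. The estimator $\hat\mu_{DR}$ takes random $S$ and $T$ and applies Lemma 3. Define
$$J_Z=\mathbb E_K\,I(U;\mathbf Z|W_K,X),\qquad J_W=\mathbb E_K\,I(U;\mathbf W|Z_K,X),$$
where $K$ is a uniform subset of $[m]$ of size $m_0$. These informations condition on a third of the opposite group.

**Theorem 7** *Assume only (A1) and (A2).*

*(i) For every $i$, $\mathbb E_j|\hat\mu_{DR}-\mu|\le Cm^{-1/2}$. For every $j$, $\mathbb E_i|\hat\mu_{DR}-\mu|\le Cm^{-1/2}$.*

*(ii) $\mathbb E_{ij}|\hat\mu_{DR}-\mu|\le C\sqrt{J_ZJ_W}\;m^{-3/2}$.*

Adjustment on random buckets also attains the rate in (i). Completion keeps that guarantee when one comparability assumption fails, and gives (ii) when both hold. The estimator does not refer to $U$, so (ii) holds for every $U$ that satisfies (A1) and (A2).

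### 3.4 Matching Lower Bounds

**Theorem 8** *Let $1\le p,r\le m$ and $b_Z,b_W>0$. There is a finite family of panels with binary outcomes and no $X$ such that:*

- *(A1), (CW), (CZ) and (A2) with $\delta=1/3$ hold;*
- *$I(U;\mathbf Z)\le b_Z$ and $I(U;\mathbf W)\le b_W$;*
- *the $Z_k$ with $k>p$ and the $W_l$ with $l>r$ are independent of everything else.*

*For any estimator, possibly randomized, that is given $(i,j)$ and the exact observed law, some panel in the family has*
$$\frac1{pr}\sum_{i\le p,\;j\le r}\mathbb E|\hat\mu-\mu|\ge c\,\sqrt{\frac{\min(1,b_Z/p)\,\min(1,b_W/r)}{p+r}},$$
*where $c>0$ is universal.*

**Corollary 9** *Let $0<B_Z,B_W\le m$. Consider panels satisfying (A1), (CW), (CZ) and (A2) with $\delta=1/3$, whose informations $\mathcal I_Z,\mathcal I_W$ average at most $B_Z,B_W$ over the studies in question. Up to universal constants, the minimax mean absolute error is:*

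| Comparable | Studies | Minimax error |
|---|---|---|
| Neither | $i,j$ fixed | $1$ |
| Outcome | $i$ fixed, $j$ uniform | $\sqrt{B_W}/m$ |
| Treatment | $i$ uniform, $j$ fixed | $\sqrt{B_Z}/m$ |
| Both | $i,j$ uniform | $\sqrt{B_ZB_W}/m^{3/2}$ |

Both results are proven in Appendix D. Theorem 8 with $p=r=m$ also shows that Theorem 7(ii) is sharp for informations up to $m$. Taking $b_Z=b_W=m$ shows that Theorem 7(i) is sharp.

### 3.5 Illustration with a Binary Confounder

Let $U$ be uniform on $\{\pm1\}$, with no $X$. Let all exposures and outcomes be binary and independent given $U$. Each event $Z_k=a$ or $W_l=1$ has conditional probability $(1+\epsilon U)/2$, with its own loading $\epsilon\in[0,1/3]$. Here the bridges analyzed by Meng et al. (2026) are
$$h(W)=\mathbb E\big[\mathbb E[Y(a)|U]\,\big|\,W,A=a\big],\qquad q(Z)=\mathbb E\big[1/p(A=a|U)\,\big|\,Z,A=a\big].$$

**Proposition 10** *Suppose that every control has loading at most $m^{-1/2}$. Then adjusting for any function of the controls has bias at least $\epsilon_A\epsilon_Y/(2e^2)$. So does the doubly robust formula $\mathbb E[\mathbb I(A=a)q(Y-h)+h]$ with the bridges above.*

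The proof is in Appendix E. Take $m\ge9$, and note that all informations are at most $\log 2$. If every loading is $m^{-1/2}$, both methods have bias of order at least $1/m$ in every study, while Theorem 6 gives $O(m^{-3/2})$. If the treatment's loading is raised to $1/3$, their bias is of order at least $m^{-1/2}$, while Theorem 4 gives $O(1/m)$.

## 4 ESTIMATION FROM DATA

The estimator $\hat\mu_{DR}$ needs only the regressions $F_l$, which may be fitted by any method, including a neural network. Suppose that they are fitted on a separate sample and that, for every study and pair of buckets,
$$\mathbb E[(\tilde F_l-F_l)^2]\le\varepsilon^2\quad(l\ne j),\qquad \mathbb E[\mathbb I(A=a)(\tilde F_j-F_j)^2]\le\varepsilon^2.$$
Complete the fitted contrast matrix and clip the imputed outcome to $[0,1]$. Let $\tilde\mu$ be the average of the integrand in (1) over $N$ fresh observations.

**Proposition 11** *Each bound in Theorem 7 holds for the expected error of $\tilde\mu$ after adding $Cm^2\varepsilon+N^{-1/2}$.*

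The proof is in Appendix E. Regression error enters linearly, with no ill-posedness factor. We do not claim that $m^2$ is optimal. Without a model for the regressions, making $\varepsilon$ small can require a sample size exponential in $m$.

**Remark** (Error bars). The informations cannot be computed, but under both forms of comparability the error can be calibrated by the usual conformal argument. Set aside $L$ further disjoint exposure–outcome pairs at random. Run the same procedure on all $L+1$ pairs with the same remaining controls, hiding each placebo outcome when its exposure differs from $a$. Measured against each outcome's full-sample mean, the $L+1$ absolute errors are exchangeable, and $L$ of them are observed. The largest placebo error therefore bounds the real one with probability at least $L/(L+1)$.

## 5 CONCLUSIONS

For comparable, conditionally independent controls under latent overlap, the two informations of Meng et al. (2026) determine the worst-case causal error up to constants. The optimal procedure predicts one missing entry in a matrix of regression contrasts. It does not recover $U$ or solve a bridge equation.

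Comparability is a substantive assumption, and the first row of Corollary 9 shows that it cannot simply be dropped. The guarantees are averages over studies, and smooth or finite confounders may allow faster rates. Continuous treatments, weaker overlap and the optimal dependence on sample size remain open.

# Appendix

We use two standard facts. For $V\in[0,1]$, Pinsker's inequality gives
$$\mathbb E\big[(\mathbb E[V|B,B']-\mathbb E[V|B'])^2\big]\le\tfrac12I(B;V|B').\tag{2}$$
If $V\perp\!\!\!\perp V'\mid U,B$, the chain rule gives
$$I(U;V|V',B)\le I(U,V';V|B)=I(U;V|B).\tag{3}$$

## A Proof of Lemma 1

By (A1) and (A2), $p(Z_k=1|U,Z_{S\setminus k},D)$ lies in $[\delta,1-\delta]$. So does $p(Z_k=1|Z_{S\setminus k},D)$. In particular,
$$p(z^k|d)\le\delta^{-1}p(z|d).\tag{4}$$

**(i)** On $A\ne a$ we have $(F_j+R_{ij})(Z_S^{\,i},D)=F_j(Z_S,D)$, which proves (1). The error bound follows from (4) with $k=i$.

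**(ii)** Fix $d$, and let $\nu_z$ be the law of $U$ given $(z,d)$. In $L^2(\nu_z)$, define
$$\phi_k=\frac{d\nu_{z^k}}{d\nu_z}-1,\qquad \psi_l(u)=\mathbb E[W_l|u,d]-F_l(z,d).$$
By (A1), $F_l(z',d)=\int\mathbb E[W_l|u,d]\,d\nu_{z'}(u)$ for every $z'$. Hence $\langle\phi_k,\psi_l\rangle=R_{kl}$. The bound on $\psi_l$ follows from $|\psi_l|\le1$ and (2).

Let $\bar\nu$ be the law of $U$ given $(z_{S\setminus k},d)$. Put $\pi(u)=p(Z_k=z_k|u,z_{S\setminus k},d)$ and $\bar\pi=\int\pi\,d\bar\nu$. Bayes' rule gives $d\nu_z=(\pi/\bar\pi)\,d\bar\nu$ and $\phi_k=(\bar\pi-\pi)/((1-\bar\pi)\pi)$. Since $\bar\pi(1-\bar\pi)\ge\delta/2$,
$$\|\phi_k\|^2=\int\frac{(\pi-\bar\pi)^2}{\bar\pi(1-\bar\pi)^2\pi}\,d\bar\nu\le2\delta^{-3}\,\mathrm{Var}_{\bar\nu}(\pi).$$
Now take expectations and apply (2).

**(iii)** The first identity is the law of total covariance. Under (CZ) and (A1), the exposures are independent given $(U,D)$, so
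$$p(z^k|u,d)\,p(z^{k'}|u,d)=p(z^{kk'}|u,d)\,p(z|u,d).$$
Write $d\nu_z=\{p(z|u,d)/p(z|d)\}\,dP(u|d)$. Then $\int(1+\phi_k)(1+\phi_{k'})\,d\nu_z$ equals the stated ratio. Each $\phi_k$ has mean zero, which gives the second identity. ∎

## B Completion Details

### B.1 Proof of Lemma 2

Let $G$ be the full Gram matrix and $\tau=\mathrm{tr}\,G$. Since $H\preceq G$ and $G\succeq0$, eigenvalue monotonicity gives $\mathrm{tr}\,H_+\le\tau$. Hence $H\preceq\tau Q$, and
$$(y^\top x)^2\le\|g\|^2\,y^\top Gy\le\|g\|^2\tau\,\big(y^\top Qy+\|y\|_\infty^2\big).$$
It follows that $\Phi(x)\le\|g\|^2\tau$.

Let $y$ attain $\Phi(x)$, and put $\beta=\|y\|_\infty$ and $w=x-Qy$. By optimality, $w$ is a subgradient of $\frac12\|\cdot\|_\infty^2$ at $y$. Thus $\|w\|_1=\beta$ and $y^\top w=\beta^2$, so
$$\Phi(x)=y^\top Qy+\beta^2\ge\beta^2.$$
If $\beta=0$, then $x=0$ is the unique minimizer of $\Phi$, and there is no error.

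Otherwise, fix $k$ and put $t=\hat x_k-x_k$ and $\eta=\beta\,\mathrm{sign}(t)-y_k$. Then $|\eta|\le2\beta$ and $\|y+\eta e_k\|_\infty\le\beta$. Using $y+\eta e_k$ as a test vector,
$$\Phi(x)\ge\Phi(x+te_k)\ge\Phi(x)+2\eta w_k-\eta^2Q_{kk}+2\beta|t|.$$
Therefore $|t|\le2|w_k|+2\beta Q_{kk}$. The sum over $k$ is at most $4\beta\le4\|g\|\sqrt\tau$. ∎

### B.2 Proof of Lemma 3

Pad $R$ with zeros to make it square. Write $R=OP$, with $O$ orthogonal and $P=(R^\top R)^{1/2}$. Put $\alpha_k=(OPO^\top)_{kk}$ and $\beta_l=P_{ll}$. These numbers are nonnegative, and
$$\sum_k\alpha_k=\sum_l\beta_l=\|R\|_*,\qquad\alpha_k\le\|R_{k\cdot}\|,\qquad\beta_l\le\|R_{\cdot l}\|.\tag{5}$$

Fix $(k,l)$ and put $\omega=\alpha_k+\beta_l$. We show that, for $\Delta\ge0$,
$$\|R+te_ke_l^\top\|_*\le\|R\|_*+\Delta\quad\Longrightarrow\quad|t|\le4|O_{kl}|\,\omega+2\sqrt{\omega\Delta}+2\Delta.\tag{6}$$
Let $u=O^\top e_k$, $v=e_l$ and $\gamma=u^\top v=O_{kl}$. By duality of the nuclear and operator norms, the hypothesis implies that every orthogonal $\Omega$ satisfies
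$$\mathrm{tr}(\Omega P)+t\,v^\top\Omega u\le\mathrm{tr}\,P+\Delta.\tag{7}$$

*Case $|\gamma|\ge1/2$.* Take $\Omega=I$, $I-2uu^\top$ and $I-2vv^\top$ in (7). These give $t\gamma\le\Delta$, $-t\gamma\le2\alpha_k+\Delta$ and $-t\gamma\le2\beta_l+\Delta$. Hence $|t\gamma|\le\omega+\Delta$, and $|t|\le4|\gamma|\omega+2\Delta$.

*Case $|\gamma|<1/2$.* Let $\Pi$ project onto the plane spanned by $u$ and $v$, and put $\kappa=\mathrm{tr}(\Pi P)$. On this plane $uu^\top+vv^\top$ has eigenvalues $1\pm\gamma$, so $\kappa\le2\omega$. Let $\Omega$ rotate the plane by an angle $\theta$ and fix its complement. Then (7) reads
$$(\kappa+t\gamma)\cos\theta+t\sqrt{1-\gamma^2}\,\sin\theta\le\kappa+\Delta.$$
Maximizing over $\theta$ and squaring gives $t^2+2\kappa\gamma t\le2\kappa\Delta+\Delta^2$. Thus $|t|\le2\kappa|\gamma|+\sqrt{2\kappa\Delta}+\Delta$, which proves (6).

For $t=\hat R_{kl}-R_{kl}$, the hypothesis holds with $\Delta=0$, so
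$$|\hat R_{kl}-R_{kl}|\le4|O_{kl}|(\alpha_k+\beta_l).$$
The rows and columns of $O$ have unit length. All claims now follow from Cauchy–Schwarz and (5). ∎

### B.3 Exactness under local bridges

Let $u$ and $v$ be the unit vectors in the directions $e_i-q$ and $e_j-h$, so that $u^\top R=0$ and $Rv=0$. Let $O_0$ be the partial isometry in the polar decomposition of $R$. Then $u^\top O_0=0$ and $O_0v=0$, so
$$|(O_0)_{ij}|\le\sqrt{(1-u_i^2)(1-v_j^2)}=\|q\|\|h\|\,u_iv_j.$$
The matrix $O_0+\mathrm{sign}(t)\,uv^\top$ has operator norm at most one. Testing against it gives
$$\|R+te_ie_j^\top\|_*\ge\|R\|_*+|t|\,u_iv_j\,(1-\|q\|\|h\|).$$
Hence $t=0$ is the unique minimizer. ∎

## C Proofs of Theorems 4–7

When $j$ is uniform and $T$ is random, we may generate them from a uniform permutation of $[m]$. The bucket $T$ is an initial segment of independent random length, and $j$ is the next element. Given $T$, the index $j$ is uniform on $T^c$.

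Likewise, when $i$ is uniform, $S$ is an initial segment of an independent permutation and $i$ is its last element. Given $S$, the index $i$ is uniform on $S$. Each length takes $m_0\ge m/5$ values, and $|S|,|T^c|\ge m/3$. Expectations below include all random indices and buckets.

### C.1 Proof of Theorem 4

Given $T$, neither $R$ nor the covariances depend on which $j\in T^c$ is the target. Apply Lemma 2 with $g=\phi_i$ and $v_l=\psi_l$. Lemma 1(i) and Cauchy–Schwarz give
$$\mathbb E|\hat\mu_O-\mu|\le Cm^{-1/2}\big(\mathbb E\|\phi_i\|^2\;\mathbb E\|\psi_j\|^2\big)^{1/2}.\tag{8}$$
By Lemma 1(ii) and (3), $\mathbb E\|\phi_i\|^2\le C\,I(U;A|Z,X)$.

Next, sum $I(U;W_j|\mathbf Z,X,W_T)$ over the $m_0$ possible lengths of $T$. The last element $j'$ of the permutation never appears. By the chain rule, the sum is at most $I(U;\mathbf W_{-j'}|\mathbf Z,X)$. Since $j'$ is uniform, $\mathbb E\|\psi_j\|^2\le\mathbb E_j\mathcal I_W/m_0$. ∎

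### C.2 Proofs of Theorems 5 and 6

Fix $j$. Lemma 2 with $g=\psi_j$ and $v_k=\phi_k$ gives (8) for $\hat\mu_T$, with $i$ uniform.

Expand $\mathcal I_Z=I(U;\mathbf Z_{-i}|Z_i,D)$ by the chain rule. By (CZ) and (3), the term for $Z_k$ is at least $I(U;Z_k|\mathbf Z_{-k},D)$. Averaging over $i$ gives
$$\mathbb E_i\,I(U;Z_i|\mathbf Z_{-i},D)\le\frac{\mathbb E_i\mathcal I_Z}{m-1}.$$
Together with Lemma 1(ii), this proves Theorem 5.

Under (CW), the same argument gives
$$\mathbb E_j\,I(U;W_j|\mathbf W_{-j},\mathbf Z,X)\le\frac{\mathbb E_j\mathcal I_W}{m-1}.$$
Averaging Theorem 5 over $j$ and applying Cauchy–Schwarz proves Theorem 6. ∎

### C.3 Proof of Theorem 7

**(ii)** By Lemma 1(ii),
$$\|R\|_*\le\Big(\sum_{k\in S}\|\phi_k\|^2\Big)^{1/2}\Big(\sum_{l\notin T}\|\psi_l\|^2\Big)^{1/2}.$$
Given $(S,T)$, the pair $(i,j)$ is uniform on $S\times T^c$. The first bound of Lemma 3 therefore gives (8) for $\hat\mu_{DR}$. Apply the chain rule along each permutation, and then use (3) to shrink the opposite bucket to its first $m_0$ elements:
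$$\mathbb E\,I(U;Z_i|Z_{S\setminus i},D)\le\frac{\mathbb E\,I(U;\mathbf Z|W_T,X)}{m_0}\le\frac{J_Z}{m_0},$$
$$\mathbb E\,I(U;W_j|Z_S,D)\le\frac{\mathbb E\,I(U;\mathbf W|Z_S,X)}{m_0}\le\frac{J_W}{m_0}.$$
Substituting in (8) proves (ii).

**(i)** For fixed buckets, overlap and (2) give
$$\tfrac\delta2\,\mathbb E[R_{kl}^2]\le\mathbb E\big[(\mathbb E[W_l|Z_S,D]-\mathbb E[W_l|Z_{S\setminus k},D])^2\big]\le\tfrac12I(Z_k;W_l|Z_{S\setminus k},D).\tag{9}$$

Let $i$ be fixed and $j$ uniform. For any fixed $S$ and $k\in S$, the informations in (9) sum along the outcome permutation to at most $\log2$. Hence $\mathbb E[R_{kj}^2]\le C/m$. It follows that $\mathbb E\|R_{k\cdot}\|^2\le C$ and $\mathbb E\|R\|_F^2\le Cm$. The row bound of Lemma 3, divided by $|T^c|$, gives $\mathbb E|\hat R_{ij}-R_{ij}|\le Cm^{-1/2}$.

Let $j$ be fixed and $i$ uniform. For any fixed $T$ and $l\notin T$, the middle terms of (9) along the exposure permutation are second moments of martingale increments. They sum to at most $1/4$. Hence $\mathbb E\|R_{\cdot l}\|^2\le C$ and $\mathbb E\|R\|_F^2\le Cm$, and the column bound applies in the same way. Lemma 1(i) finishes both cases. ∎

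## D Proofs of Theorem 8 and Corollary 9

**Construction.** Put
$$\rho=\tfrac12\sqrt{\min(1,b_Z/p)},\qquad\kappa=\tfrac12\sqrt{\min(1,b_W/r)}.$$
A uniform sign matrix $M\in\{\pm1\}^{p\times r}$ satisfies $\mathbb E\|M\|_{\rm op}\le C_0\sqrt{p+r}$ for a universal $C_0\ge1$ (Vershynin, 2018, Section 4.4). Put $L=8C_0\sqrt{p+r}$, and call $M$ *admissible* if $\|M\|_{\rm op}\le L$. By Markov's inequality, this has probability at least $7/8$.

Each admissible $M$ defines a panel. Let $\varphi$ be the standard normal density.

1. The pairs $(Z_k,V_k)$, $k\le p$, are independent, and each $Z_k$ is a fair coin. The density of $V_k$ is $\varphi(v)$ if $Z_k=a$, and $(1+\rho\sin v)\varphi(v)$ otherwise.
2. Independently, $\xi\sim N(0,L^2I-M^\top M)$. Put $U=(V,\xi)$ and $G=M^\top V+\xi$.
3. Given $(U,\mathbf Z)$, the $W_l$, $l\le r$, are independent Bernoulli variables with means $\frac12+\kappa\sin(G_l/L)$.
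4. All other exposures and outcomes are independent fair coins. In every study, $Y(1-a)=0$.

Conditions (A1), (CW) and (CZ) hold by construction. Condition (A2) holds because $p(Z_k=a|U,\mathbf Z_{-k})=1/(2+\rho\sin V_k)\in[2/5,2/3]$ for $k\le p$.

Mutual information is at most the average $\chi^2$ divergence to any fixed reference law. Using $\varphi$ and a fair coin as references, coordinate by coordinate,
$$I(U;\mathbf Z)\le p\rho^2/2\le b_Z,\qquad I(U;\mathbf W)\le4r\kappa^2\le b_W.$$

**Indistinguishability.** Let admissible $M$ and $M'$ differ only in entry $(i,j)$. The law of $(\mathbf Z,G_{-j})$ does not involve column $j$ of $M$. The two panels therefore give the same law to $(\mathbf Z,\mathbf W_{-j})$.

Given $Z_i=a$, the variable $V_i$ is standard normal and independent of $\xi$ and the other pairs. Writing $M_k\in\mathbb R^r$ for row $k$,
$$\xi+V_iM_i\sim N\Big(0,\;L^2I-\sum_{k\ne i}M_kM_k^\top\Big).$$
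So the law of $(\mathbf Z,\mathbf W)$ on $\{Z_i=a\}$ does not involve row $i$. Together, these two facts show that the panels have exactly the same observed law in study $(i,j)$.

**Separation.** Let $\iota=\sqrt{-1}$. The marginal density of $V_k$ is $(1+\frac\rho2\sin v)\varphi(v)$, so
$$\mathbb E\,e^{\iota tV_k}=e^{-t^2/2}\big(1+\iota\tfrac\rho2e^{-1/2}\sinh t\big).$$
Put $b=\frac\rho2e^{-1/2}\sinh(1/L)$, and note that $\rho e^{-1/2}/(2L)\le b\le1/L$. Since $\mathrm{Var}(\xi_j)=L^2-p$,
$$\mathbb E[W_j]=\tfrac12+\kappa e^{-1/2}\,\mathrm{Im}\prod_{k\le p}(1+\iota bM_{kj}).$$
The targets under $M$ and $M'$ therefore differ by $2\kappa be^{-1/2}|\mathrm{Re}\,\Lambda|$, where $\Lambda=\prod_{k\ne i}(1+\iota bM_{kj})$.

**Averaging.** Draw $M$ uniformly, and let $M'$ be $M$ with entry $(i,j)$ flipped. Let $\mathcal E$ be the event that both are admissible, so that $p(\mathcal E)\ge3/4$. We have $\mathbb E\Lambda=1$ and $|\Lambda|\le(1+L^{-2})^{p/2}\le2$. Hence $\mathbb E[|\mathrm{Re}\,\Lambda|;\mathcal E]\ge1/2$.

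The flip preserves both $\mathcal E$ and the observed law. By the triangle inequality,
$$\mathbb E\big[|\hat\mu-\mu|;\mathcal E\big]\ge\kappa be^{-1/2}\,\mathbb E\big[|\mathrm{Re}\,\Lambda|;\mathcal E\big]\ge\frac{\kappa\rho}{4eL}.$$
Enlarge $\mathcal E$ to the event that $M$ is admissible, and average over $i\le p$ and $j\le r$. Some admissible $M$ then has average error at least $\kappa\rho/(4eL)$. This proves Theorem 8. ∎

**Proof of Corollary 9.** The upper bounds are the trivial bound $1$ and Theorems 4–6. For the lower bounds, (3) and the chain rule give $\mathcal I_Z\le I(U;\mathbf Z)$ and $\mathcal I_W\le I(U;\mathbf W)$. Moreover, $\mathcal I_Z=0$ when $p=i=1$, and $\mathcal I_W=0$ when $r=j=1$. Relabel any fixed index as $1$. The four rows then follow from Theorem 8 with $(p,r,b_Z,b_W)$ equal to
$$(1,1,1,1),\qquad(1,m,1,B_W),\qquad(m,1,B_Z,1),\qquad(m,m,B_Z,B_W).\qquad∎$$

## E Proofs of Propositions 10 and 11

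### E.1 Proof of Proposition 10

Write $\mathbb E_a$ for expectation given $A=a$. For a function $V$ of the controls, define $K_Vf(u)=\mathbb E[\mathbb E_a[f(U)|V]\,|\,U=u]$. This operator is self-adjoint under the law of $U$ given $A=a$, and it preserves constants. Since $U$ is binary,
$$f-K_Vf=\theta_V\,(f-\mathbb E_af),\qquad \theta_V=\frac{\mathbb E_a\mathrm{Var}_a(U|V)}{\mathrm{Var}_a(U)}=\sum_v\frac{p_+(v)\,p_-(v)}{p(v|A=a)},$$
where $p_\pm$ is the law of $V$ given $U=\pm1$.

By Cauchy–Schwarz, $\theta_V\ge(\sum_v\sqrt{p_+p_-})^2$. This squared affinity is multiplicative over independent controls, and it can only increase when they are processed. Each control contributes a factor of at least $1-1/m$. Hence $\theta_Z,\theta_W\ge e^{-1}$ and $\theta_V\ge e^{-2}$.

Let $f=(1+\epsilon_YU)/2$ and $\pi=(1+\epsilon_AU)/2$. Adjusting for $V$ has bias
$$\mathbb E[K_Vf-f]=\theta_V\,\epsilon_A\epsilon_Y/2.$$
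Since $\mathbb E_a[1/\pi]=2$, we have $\pi K_Z(1/\pi)-1=\theta_Z\epsilon_AU$. The doubly robust formula therefore has bias
$$\mathbb E\big[(\pi K_Z(1/\pi)-1)(f-K_Wf)\big]=\theta_Z\theta_W\,\epsilon_A\epsilon_Y/2.\qquad∎$$

### E.2 Proof of Proposition 11

At a point with $z_i=a$, let $E$ be the fitted contrast matrix minus $R$, with $E_{ij}=0$. Write the completed entry as $R_{ij}+t$. Then $\|R+E+te_ie_j^\top\|_*\le\|R+E\|_*$. So (6) applies with $\Delta=2\|E\|_*\le2\sqrt m\,\|E\|_F$. Using $2\sqrt{\omega\Delta}\le m^{-1/2}\omega+m^{1/2}\Delta$, we obtain
$$|t|\le4\big(|O_{ij}|+m^{-1/2}\big)(\alpha_i+\beta_j)+6m\|E\|_F.$$

The array $|O_{kl}|+m^{-1/2}$ has rows and columns of length at most $2$. The first term therefore obeys the bounds of Lemma 3 with doubled constants, and Appendix C.3 applies to it unchanged.

By (4), every entry satisfies $\mathbb E[\mathbb I(A=a)E_{kl}^2]\le C\varepsilon^2$. For column $j$, this uses the fact that flipping a coordinate $k\ne i$ preserves $A=a$. The second term thus contributes at most $Cm^2\varepsilon$.

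Clipping cannot increase the pointwise error. Averaging $N$ independent variables in $[0,1]$ adds at most $N^{-1/2}$ to the expected error. ∎
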